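# One Comparison per Session: A Short Proof of the Generalization Bound for Utility-Aware Query Autocompletion

Claude

*Autonomous unpublished manuscript*

## Abstract

A query autocompletion system can be trained on click logs to rank suggestions by the quality of the results they retrieve. Block, Kidambi, Hill, Joachims and Dhillon bound the excess loss of this method by $4B(\rho_n/K)^2\mathfrak R_n(\mathcal F)$. Their proof splits an empirical process over pairs of queries, contracts each piece, and counts the pieces. We give a proof with none of these steps. Each logged session is rounded at random to one comparison with a $\pm1$ label. The rounded examples are i.i.d. however the logged queries were chosen, and a single symmetrization gives the stronger bound $2B\,\mathfrak R_n(\mathcal F)$. The original statement leaves the meaning of $\mathfrak R_n$ and $\rho_n$ partly open. We show that two other readings make it false, and prove corrected bounds for both by the same argument.

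## 1 Introduction

Query autocompletion (QAC) offers a user several ways to finish a partly typed query. In the utility-aware approach of Block et al. [5], a suggestion is judged by the probability that it leads to a click. This probability is estimated from logs by inverse propensity scoring, and a ranker is fitted to the estimates with a pairwise loss. The main theorem of that paper [5, Theorem 11] compares the fitted ranker $S_n$ with the best ranker $S^*$ in a class $\mathcal F$:

$$
\mathbb E\,[L(S_n)-L(S^*)]\le 4B\Big(\frac{\rho_n}{K}\Big)^2\mathfrak R_n(\mathcal F).\tag{1}
$$

Here $B$ bounds the propensity ratios, $K$ is the number of candidates per context, $\rho_n$ is the expected number of queries relevant to the sample, and $\mathfrak R_n$ is a Rademacher complexity.

The difficulty is that a session contributes many comparisons with real weights, while $\mathfrak R_n$ involves one unweighted comparison per session. After symmetrizing, the proof in [5] splits the supremum over pairs of queries, removes the indicator that a pair is available, removes the weights by the contraction inequality, and counts the pairs. We instead observe that the loss of a session is $B$ times the *expectation* of one signed comparison. It is then enough to run the usual argument for binary classification.

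Our contributions are the following.

- We prove (1) for an arbitrary class $\mathcal F$, with $4(\rho_n/K)^2$ improved to $2$. The proof uses only conditional expectation and the exchange of identically distributed variables. It quotes no lemma of [5] and no inequality from empirical process theory.
- We allow the logged queries to depend on earlier clicks. The model of [5] lets them be arbitrary, but the symmetrization used there requires independent sessions.
- We show that (1) can fail if the queries in $\mathfrak R_n$ may not depend on the contexts, or if padding queries count toward $K$ but not toward $\rho_n$. We give a valid replacement in each case.

After discussing related work, we describe the model and the estimator and then state the results. Appendix A contains the whole proof of the main theorem. Appendix B treats the other readings and is not needed for it.

### 1.1 Related Work

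**Ranking from clicks**: The model, the estimator and Proposition 4 come from [5], which builds on the propensity-weighted learning to rank of [10]. We know of no proof of (1) besides the one given there. Generalization in pairwise ranking has been studied through U-statistics [8] and two-layer sampling [7]. Bounds that do not worsen with the list length were obtained for other losses in [11].

**Reductions to binary feedback**: The closest idea to ours is the Offset Tree of Beygelzimer and Langford [3]. It turns propensity-weighted feedback into binary examples using the rejection sampling of [12], and its authors note that the induced distribution does not depend on the logging policy. Agrawal and Goyal [1] replace a bounded reward by a coin with the same mean in their analysis of Thompson sampling. In those works the randomization is part of the algorithm. Here it appears only in the proof, and the learner is unchanged.

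**Symmetrization and adaptive data**: Our second step is classical symmetrization [9], with the labels absorbed into the random signs as in [2]. We write it out in full. Policy learning from adaptively collected data is analyzed with martingale and chaining methods in [4, 13]. Those papers allow vanishing propensities, which we do not. Our contribution is to combine the known devices above into a direct proof of (1).

## 2 Problem Setup

Let $\mathcal X$, $\mathcal Q$ and $\mathcal A$ be sets of contexts, queries and documents. The value $\operatorname{rel}(x,a)\in\{0,1\}$ says whether document $a$ is relevant to context $x$. Each query $q$ returns a fixed list of documents, and $\operatorname{rank}_q(a)$ is the position of $a$ in that list, or $\infty$ if it is absent.

Each context has a set $Q(x)\subseteq\mathcal Q$ of $K\ge2$ candidate queries. We fix an ordering of $\mathcal Q$ and list the candidates in that order as $Q_1(x),\dots,Q_K(x)$.

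**Definition 1.** A *comparison* is a triple $z=(x,q,q')$. For a pair of positions $J=(j,k)$ with $1\le j<k\le K$, put $z(x,J)=(x,Q_j(x),Q_k(x))$. A *query ranker* $S$ assigns a ranking of the queries to each context. We write $S(z)=1$ if it places $q$ ahead of $q'$ at $x$, and $S(z)=-1$ if it places $q$ behind $q'$. Ties receive either sign, by any fixed rule.

As usual, we take all suprema to be measurable and all minimizers to exist.

## 3 Clicks as Partial Information

A user who issues a query inspects one position of its result list, drawn from a known distribution $(p_k)$ with $p_\infty=0$. The user clicks if that position holds a relevant document. With $\pi(q,a)=p_{\operatorname{rank}_q(a)}$, the *utility* of a query is its click probability

$$
u(x,q)=\sum_{a:\ \operatorname{rel}(x,a)=1}\pi(q,a).
$$

**Definition 2.** The *log* consists of $n$ sessions with i.i.d. contexts $x_1,\dots,x_n$. In session $i$, a query $\bar q_i\in Q(x_i)$ is chosen by an arbitrary, possibly randomized, rule that may use all the contexts and the earlier sessions. A position is then drawn independently, and the clicked document $a_i$, if any, is recorded. We write $H_i$ for the contexts, the first $i-1$ sessions, and $\bar q_i$.

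This makes explicit two conventions used in the proofs of [5]. First, observations of different documents in a session are mutually exclusive, as in the proof of Proposition 7 there. Second, sessions are not conditioned on producing a click, as in the proof of Proposition 6 there.

## 4 Estimating Utility from the Log

For $q\in Q(x_i)$, the estimator of [5] is

$$
\widehat u_i(q)=\frac{\pi(q,a_i)}{\pi(\bar q_i,a_i)}
$$

if session $i$ has a click, and $\widehat u_i(q)=0$ otherwise. It is controlled by a coverage condition.

**Assumption 3.** There is a constant $0<B<\infty$ such that $\pi(q,a)\le B\,\pi(\bar q,a)$ whenever $\operatorname{rel}(x,a)=1$, $q\in Q(x)$, and $\bar q$ can be logged at $x$.

Assumption 8 of [5] asks this of every $\bar q\in Q(x)$. Our weaker form also permits padding a short list with zero-utility queries that are never logged.

**Proposition 4.** *Under Assumption 3, every $q\in Q(x_i)$ satisfies $0\le\widehat u_i(q)\le B$ and $\mathbb E[\widehat u_i(q)\mid H_i]=u(x_i,q)$.*

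The main proof uses nothing else about clicks.

## 5 Generalization from Logged Clicks

For a comparison $z=(x,q,q')$, let $\Delta(z)=u(x,q)-u(x,q')$. When $x=x_i$, let $\widehat\Delta_i(z)=\widehat u_i(q)-\widehat u_i(q')$. Write $\mathbb E_J$ for the average over the $\binom K2$ pairs of positions. The population and empirical losses of [5] are

$$
L(S)=\mathbb E_x\mathbb E_J\big[\Delta(z(x,J))\,S(z(x,J))\big],
$$

$$
\widehat L_n(S)=\frac1n\sum_{i=1}^n\mathbb E_J\big[\widehat\Delta_i(z(x_i,J))\,S(z(x_i,J))\big].
$$

Let $S^*$ minimize $L$ over $\mathcal F$, and let $S_n$, a function of the log, minimize $\widehat L_n$ over $\mathcal F$. We keep the sign convention of [5]. Reversing it, so that minimizers put useful queries first, affects none of our arguments.

### 5.1 Core Result

The complexity in [5] is

$$
\mathbb E\sup_{S\in\mathcal F}\frac1n\sum_{i=1}^n\varepsilon_iS(x_i,q_i,q_i'),\tag{2}
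$$

where the $\varepsilon_i$ are independent uniform signs and the queries $q_i,q_i'$ are fixed but unspecified. The proof there selects queries after conditioning on the contexts. We fix them by their positions in the candidate lists:

$$
\mathfrak R_n(\mathcal F)=\max_{J_1,\dots,J_n}\ \mathbb E\sup_{S\in\mathcal F}\frac1n\sum_{i=1}^n\varepsilon_iS(z(x_i,J_i)).
$$

Fixing the worst queries after the contexts are drawn, or taking the worst contexts as well, can only increase this quantity. Our theorem therefore covers those readings too.

We set $\rho_n=\mathbb E\,\big|\bigcup_iQ(x_i)\big|$, and use only that $\rho_n\ge K$. The proof in [5] discards queries of zero utility from this union, but under the hypotheses printed there nothing is discarded. Indeed, Definition 5 there presupposes a clickable document for each sampled context, and Assumption 8 then gives all $K$ candidates positive utility.

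**Theorem 5.** *In the setting of Definitions 1 and 2, suppose Assumption 3 holds. For every class $\mathcal F$ of query rankers and every $n\ge1$,*

$$
\mathbb E\,[L(S_n)-L(S^*)]\ \le\ 2B\,\mathfrak R_n(\mathcal F)\ \le\ 4B\Big(\frac{\rho_n}K\Big)^2\mathfrak R_n(\mathcal F).
$$

If the sums in [5] are read over ordered pairs, still divided by $\binom K2$, each loss is twice an average over ordered pairs. The same proof with $J$ ordered gives $4B\,\mathfrak R_n(\mathcal F)$, which again implies (1).

The rate stated in [5] for parametric classes follows, as it does there, from $\mathfrak R_n(\mathcal F)=O(n^{-1/2})$. For instance, a class of $\pm1$-valued functions of VC dimension $d\ge1$ has Rademacher average at most $C\sqrt{d/n}$ on any $n$ points, with $C$ universal [6, Section 3]. For such a class, including rankers that sort by a linear score in $d$ features, the expected excess loss is at most $2CB\sqrt{d/n}$. This holds even when $\rho_n$ is unbounded.

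### 5.2 Can the Statement Be Read More Strictly?

One might require the queries in (2) to be chosen from $\mathcal Q$ with no reference to the contexts. Let $\mathfrak R_n^{0}(\mathcal F)$ be the supremum of (2) over such deterministic choices. One might also pad the lists and omit the padding from $\rho_n$. Neither version of (1) is true in general.

**Proposition 6.** *For every $n$, and every rule for choosing among empirical minimizers, there are instances with $B=2$ in which:*

*(a) inequality (1) fails with $\mathfrak R_n^0$ in place of $\mathfrak R_n$, although Assumption 8 of [5] holds and there is no padding;*

*(b) inequality (1) fails when zero-utility padding is counted in $K$ but not in $\rho_n$, whichever queries are used in (2).*

Changing how the comparison is sampled in our proof repairs both versions.

**Proposition 7.** *Assume the hypotheses of Theorem 5.*

*(a) If $\mathcal Q$ is finite and $M$ queries are proposed with positive probability, then*

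$$
\mathbb E\,[L(S_n)-L(S^*)]\le 2B\,\frac{M(M-1)}{K(K-1)}\,\mathfrak R^0_n(\mathcal F).
$$

*In particular, (1) holds with $\mathfrak R_n^0$ whenever $\rho_n\ge M-\frac12$, and hence for all large $n$.*

*(b) If every candidate after position $m\ge1$ has zero utility, then*

$$
\mathbb E\,[L(S_n)-L(S^*)]\le 4B\,\frac mK\,\mathfrak R_n(\mathcal F).
$$

## 6 Conclusion

A logged QAC session can be analyzed as a single binary classification example. This gives a short proof of the generalization bound of [5], removes its dependence on the number of queries seen, and covers adaptive logging. The rounding ignores the variance of the estimator. It would be useful to have an equally direct argument that benefits when this variance is much smaller than $B^2$.

## A Proofs

**Proof of Proposition 4.** The bounds are immediate from Assumption 3. Given $H_i$, a relevant document $a$ is clicked with probability $\pi(\bar q_i,a)$. If this probability is positive, $a$ contributes $\pi(q,a)$ to the mean of $\widehat u_i(q)$. If it is zero, then so is $\pi(q,a)$, by Assumption 3. Summing over the relevant documents gives $u(x_i,q)$. ∎

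**Proof of Theorem 5.** *Rounding.* Independently of the log and of each other, draw uniform pairs of positions $J_i$ and uniform thresholds $U_i\in[-B,B]$. Set

$$
z_i=z(x_i,J_i),\qquad y_i=\operatorname{sign}\big(\widehat\Delta_i(z_i)-U_i\big)\in\{\pm1\}.
$$

Since $|\widehat\Delta_i|\le B$, the average of $By_i$ over $U_i$ is $\widehat\Delta_i(z_i)$. Averaging over the $J_i$ as well gives, for every log and every $S$,

$$
\widehat L_n(S)=\frac Bn\,\mathbb E\Big[\sum_iy_iS(z_i)\ \Big|\ \text{log}\Big].\tag{3}
$$

Now condition instead on $H_i$, on $J_1,\dots,J_n$, and on $U_1,\dots,U_{i-1}$. This fixes $z_1,\dots,z_n$ and $y_1,\dots,y_{i-1}$, and by Proposition 4 the mean of $y_i$ is $\Delta(z_i)/B$. The law of a sign is determined by its mean, so the conditional law of $y_i$ is a fixed function of $z_i$. As the $z_i$ are i.i.d., so are the examples $(z_i,y_i)$, and

$$
L(S)=B\,\mathbb E\,[y_iS(z_i)].\tag{4}
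$$

*Symmetrization.* By the choice of $S_n$, together with (3) and (4), we have $\mathbb E\widehat L_n(S_n)\le\mathbb E\widehat L_n(S^*)=L(S^*)$. Let $(z_i',y_i')_{i\le n}$ be a copy of the rounded sample, independent of everything above. Then

$$
\begin{aligned}
\mathbb E\,[L(S_n)-L(S^*)]
&\le\mathbb E\,[L(S_n)-\widehat L_n(S_n)]\\
&\overset{(a)}=\frac Bn\,\mathbb E\sum_i\big(y_i'S_n(z_i')-y_iS_n(z_i)\big)\\
&\overset{(b)}\le\frac Bn\,\mathbb E\sup_{S\in\mathcal F}\sum_i\varepsilon_i\big(y_i'S(z_i')-y_iS(z_i)\big)\\
&\overset{(c)}\le\frac{2B}n\,\mathbb E\sup_{S\in\mathcal F}\sum_i\varepsilon_iS(z_i).
\end{aligned}
$$

Step (a) applies (3) and (4) given the log, which determines $S_n$. Step (b) replaces $S_n$ by a supremum and then exchanges the $i$th example with its copy whenever $\varepsilon_i=-1$, which preserves their joint law. Step (c) bounds the two samples separately: given the examples, each of $(\varepsilon_iy_i')_i$ and $(-\varepsilon_iy_i)_i$ is a uniform sign vector.

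Conditioning on $J_1,\dots,J_n$ bounds the last line by $2B\,\mathfrak R_n(\mathcal F)$. The second inequality of the theorem holds because $\rho_n\ge K$. ∎

## B Proofs for the Stricter Readings

**Proof of Proposition 6.** Both examples use the following construction. Take $p_1=\frac23$ and $p_2=\frac13$, and let the context be uniform on $\{1,\dots,N\}$. Context $x$ has its own documents $a_x,b_x$. Exactly one of them is relevant to $x$, and no other document is. Its candidates are $q_x$, which returns $(a_x,b_x)$, and $q_x'$, which returns $(b_x,a_x)$. The logged query is always $q_x$. The two utilities are $\frac23$ and $\frac13$ in some order, and all propensity ratios are at most $B=2$.

(a) Let $K=2$ and $N=30n^2$. At context $x$, a ranker in $\mathcal F$ outputs the list $q_1,q_1',\dots,q_N,q_N'$, either unchanged or with $q_x$ and $q_x'$ exchanged. All $2^N$ combinations of these choices are allowed.

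For a deterministic pair of queries, the $i$th term of (2) depends on $S$ only if that pair is $Q(x_i)$. This has probability at most $1/N$. The terms that do not depend on $S$ have mean zero, so $\mathfrak R_n^0(\mathcal F)\le1/N$. Also $\rho_n\le2n$, whether one counts candidates or queries of positive utility. The right side of (1) is therefore at most $8n^2/N=\frac{24}{90}$.

Choose the relevant document of each context by an independent fair coin. At a context absent from the log, any learner picks the worse order with probability $\frac12$, at a cost of $\frac23$. The ranker $S^*$ picks the better order everywhere. A fresh context is absent from the log with probability at least $1-n/N\ge\frac{29}{30}$. Hence the expected excess loss is at least $\frac{29}{90}$ on average over the coins, and so also for some outcome of the coins.

(b) Let $N=1$, and pad the list with $K-2$ queries that return nothing. Let $\mathcal F$ consist of two rankers, each placing one real query first and the other last. Their losses are

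$$
\pm\frac{(K-1)/3}{\binom K2}=\pm\frac2{3K}.
$$

Under either choice of relevant document, the log has no clicks with probability at least $3^{-n}$. Given this log, for one of the two choices the learner selects the worse ranker with probability at least $\frac12$. For that choice the expected excess loss is at least $2\cdot3^{-n-1}/K$.

Only two queries have positive utility, and (2) is at most $1$. The right side of (1) is therefore at most $32/K^2$, and the inequality fails once $K>16\cdot3^{n+1}$. ∎

**Proof of Proposition 7.** Set $\Delta=\widehat\Delta_i=0$ on comparisons whose two queries are not both candidates. In the proof of Theorem 5, draw each pair uniformly from a family of $T$ pairs that includes every pair of nonzero weight. Then (3) and (4) hold with their right sides multiplied by $T/\binom K2$, and the rest of the argument is unchanged. Thus

$$
\mathbb E\,[L(S_n)-L(S^*)]\le\frac{2BT}{\binom K2}\ \mathbb E\sup_{S\in\mathcal F}\frac1n\sum_i\varepsilon_iS(z_i).
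$$

(a) Use the $T=\binom M2$ pairs of queries proposed with positive probability, each written in the fixed order of $\mathcal Q$. The drawn pairs are independent of the contexts, so conditioning on them bounds the expectation by $\mathfrak R_n^0(\mathcal F)$. The remaining claims follow from $M(M-1)\le(M-\frac12)^2$, $K(K-1)\ge K^2/2$, and $\rho_n\to M$.

(b) A query of zero utility has $\pi(q,a)=0$ for every relevant $a$, so its estimate is also zero. We may therefore use only the pairs of positions $(j,k)$ with $j\le m$. There are $T\le m(K-1)$ of these, so $T/\binom K2\le2m/K$. Conditioning on the drawn positions bounds the expectation by $\mathfrak R_n(\mathcal F)$. ∎
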